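\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\bfit}[1]{\textit{\textbf{#1}}}
\newcommand{\noi}{\noindent}

\title{Polynomial Approximation Lower Bounds\\ for the $\ell_p$ Norm Eigenvalue Problem}
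\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_p$ norm eigenvalue problem is the convex-convex fractional program of minimizing $\|x\|_2^2/\|Gx\|_p^2$ over $x\in\R^n$. We study how well it can be solved globally. For every $p>2$ that is not an even integer, we prove that every semidefinite relaxation of size $N$ has approximation ratio $\Omega(n^{\kappa(p)}/\log N)$, with an explicit exponent $\kappa(p)>0$. Thus a polynomial loss persists up to size $\exp(n^{\Omega(1)})$. The result is unconditional. It follows from a general theorem that turns indistinguishability from a Gaussian by low-degree polynomials into lower bounds for all semidefinite relaxations. The main step approximates a smoothed positive semidefinite function, to accuracy $\epsilon$, by a positive semidefinite polynomial of degree polylogarithmic in $N/\epsilon$. For $2<p<4$, the same exponent applies to all polynomial-time algorithms if the planted sparse vector problem is hard. Finally, we show that coordinate-wise stationary points have worst-case ratio $\Theta(\sqrt n)$, while exact line search along a larger set of directions attains an exponent of at most $2\kappa(p)$ for $2<p\le 3$.
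\end{abstract}

\section{Introduction}

Fractional programs with a convex numerator fall into two very different classes. With a concave denominator, stationarity implies global optimality. With a convex denominator it does not, and the literature has concentrated on finding stationary points of increasingly strong kinds. This leaves open how close to the global optimum an efficient method can get.

We study this question for the $\ell_p$ norm eigenvalue problem, one of the two applications of Yuan \cite{Yuan}:
\begin{equation}\label{eq:main}
\min_{x\in\R^n}~F(x)\triangleq\frac{\|x\|_2^2}{\|Gx\|_p^2},\qquad G\in\R^{m\times n},\quad 2<p<\infty.
\end{equation}
The optimal value is $\|G\|_{2\to p}^{-2}$, where $\|G\|_{2\to p}\triangleq\max_{\|x\|_2\le1}\|Gx\|_p$. We call $\sqrt{F(x)/\min F}$ the \emph{ratio} of a point $x$. In all lower bounds we assume $2k<p<2k+2$ for an integer $k\ge1$, and we set
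\begin{equation}\label{eq:kappa}
\kappa(p)\triangleq\frac{(p-2k)(2k+2-p)}{8p}.
\end{equation}

Yuan's coordinate descent methods solve one-dimensional restrictions of (\ref{eq:main}) globally. They reach better objective values than the power method in his experiments, but no global guarantee is given. The usual source of such guarantees is Semidefinite Programming (SDP), which achieves a constant ratio for $1\le p\le2$ \cite{Nesterov}. For $p>2$, Hopkins and Tiegel \cite{HT} ask whether the ratio $n^{\epsilon}$ is achievable in polynomial time for every $\epsilon>0$. To the best of our knowledge, no lower bound with a fixed positive exponent has been proved for any $p>2$, even for the sum-of-squares hierarchy at arbitrary constant degree.

\textbf{Contributions.}
\bfit{(i)} For every non-even $p>2$, we prove that an SDP relaxation with ratio $n^{\kappa(p)-\epsilon}$ must have size $\exp(\Omega(n^{\epsilon}))$. This extends to the $r\to p$ norms for all $r>1$. For $2<p<4$ it extends to all polynomial-time algorithms, under an average-case assumption. See Theorem \ref{thm:main} and its corollaries.
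\bfit{(ii)} We prove a general transfer theorem. If a planted instance cannot be told from a Gaussian one by polynomials of degree $O(\log^2N)$, then no SDP relaxation of size $N$ can certify a value much below the planted value on Gaussian inputs. See Theorem \ref{thm:transfer}.
\bfit{(iii)} We determine the worst-case ratio of coordinate-wise points and improve it by adding search directions. See Proposition \ref{prop:upper}.

\textbf{Notations.} The rows of $G$ are $a_1,\dots,a_m$, the coordinate vectors are $e_1,\dots,e_n$, and $p^*=p/(p-1)$. Without a subscript, $\|\cdot\|$ is the Euclidean or Frobenius norm. $\PSD^N$ is the cone of real positive semidefinite (PSD) $N\times N$ matrices, and $\gamma$ is the standard Gaussian measure. The constants $c,C>0$ may change from line to line. They are absolute in Sections \ref{sec:prelim} and \ref{sec:transfer} and may depend on $p$ elsewhere.

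\section{Applications}

Problem (\ref{eq:main}) appears in at least three forms.

\noi$\bullet$ \textbf{Application I: Non-Gaussian Directions.} If the rows of $G$ are whitened data, (\ref{eq:main}) finds the projection with the largest $p$-th absolute moment. This is a standard contrast in independent component analysis.

\noi$\bullet$ \textbf{Application II: Sparse Vectors in a Subspace} \cite{DH,BKS,GHR}. If $G$ has orthonormal columns, an upper bound on $\|G\|_{2\to p}$ certifies that its range contains no nearly sparse vector.

\noi$\bullet$ \textbf{Application III: Induced Matrix Norms} \cite{BV,BGGLT}. An $\ell_r$ numerator gives $\|G\|_{r\to p}\triangleq\max_{\|x\|_r\le 1}\|Gx\|_p$. The case $r=p$ is the usual matrix $p$-norm.

\section{Related Work}

\bfit{(i)} Algorithms. Guth, Maldague and Urschel \cite{GMU} evaluate the objective on a short list of directions. For even $p$, Hopkins and Tiegel \cite{HT} enlarge the list and obtain the ratio $n^{(p-2)/(4p)}$. Sum-of-squares algorithms for even exponents are studied in \cite{BBHKSZ,BKS,GWX}.

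\bfit{(ii)} Lower bounds for (\ref{eq:main}). For $p=4$, the Exponential Time Hypothesis excludes polynomial-time ratios up to roughly $2^{\sqrt{\log m}}$ \cite{BBHKSZ}, and a constant ratio needs nearly logarithmic sum-of-squares degree \cite{HNW}. Tensoring gives polynomial gaps whose exponent tends to zero as the degree grows \cite[Observation 1.2]{HT}. Almost-polynomial hardness is known for $r\to p$ norms when $r$ and $p$ lie strictly on the same side of $2$ \cite{BV,BGGLT}.

\bfit{(iii)} Lower bounds for general relaxations. SDP relaxations correspond to PSD factorizations \cite{FMPTW,GPT}. Lee, Raghavendra and Steurer \cite{LRS} use matrix entropy to approximate a PSD factor by a low-degree square. Their degree is polynomial in the inverse accuracy, and their size bounds for approximating constraint satisfaction problems are quasi-polynomial. Size bounds $\exp(n^{\Omega(1)})$ for those problems were obtained for \emph{linear} programs in \cite{KMR}. We take the use of matrix entropy from \cite{LRS}.

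\bfit{(iv)} Planted problems. Hiding a moment-matching law in a random direction is due to Diakonikolas, Kane and Stewart \cite{DKS}. Mao and Wein \cite{MW} found the low-degree threshold for a planted sparse vector, and Chen and d'Orsi \cite{CD} gave low-degree evidence that spreadness is hard to certify. Lemma \ref{lem:lowdeg} is a calculation of the same kind. Sum-of-squares lower bounds of slowly growing degree for hidden-direction models are proved in \cite{DKPP}.

\bfit{(v)} From low degree to SDP. Pseudo-calibration \cite{BHKKMP} suggests that low-degree hardness should imply SDP hardness. Hopkins et al.\ \cite{HKPRSS} average a dual certificate over noise and truncate it to low degree, which yields a spectral distinguisher. We follow that scheme. The new ingredient is Theorem \ref{thm:approx}, which shows that the truncated certificate stays almost PSD on planted inputs.

\section{Line Search Methods and Semidefinite Relaxations}

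We consider one class of methods that produces feasible points and one that produces certificates.

\noi$\blacktriangleright$ \bfit{Exact Line Search.} Let $\U$ be a set of unit vectors and let $\theta\ge0$ be a proximal parameter.

\begin{definition}\label{def:wise}
($\U$-Wise Point) A point $x$ with $Gx\ne0$ is a $\U$-wise point if
\[
F(x)\,\|G(x+\eta u)\|_p^2\le\|x+\eta u\|^2+\tfrac{\theta}{2}\eta^2\qquad\forall \eta\in\R,\ u\in\U.
\]
\end{definition}

\noi For $\U=\{e_1,\dots,e_n\}$, these are the fractional coordinate-wise points (\textit{FCW}-points) of \cite{Yuan}.

\noi$\blacktriangleright$ \bfit{Semidefinite Relaxation.} By duality of norms,
\begin{equation}\label{eq:X}
\|G\|_{2\to p}=\max_{Z\in\X_p}\la G,Z\ra,\qquad \X_p\triangleq\{yx^T:\ \|y\|_{p^*}\le1,\ \|x\|\le1\}.
\end{equation}
Since $p^*<2$, the set $\X_p$ lies in the Euclidean unit ball of $\R^{m\times n}$.

\begin{definition}\label{def:sdp}
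(SDP Relaxation) An SDP relaxation of size $N\ge1$ of a set $\X\subset\R^d$ is a set $\K=\pi(\mathcal A\cap\PSD^N)\supseteq\X$, where $\mathcal A$ is an affine space and $\pi$ is an affine map. Its value is $\val(g)\triangleq\sup_{Z\in\K}\la g,Z\ra$. It has ratio $\alpha$ if $\val(g)\le\alpha\sup_{Z\in\X}\la g,Z\ra$ for all $g$.
\end{definition}

\noi\textbf{Remarks.} \bfit{(i)} This is the standard extended formulation model. The constraints may be chosen freely for each dimension and need not be efficiently computable. The data enter through the objective. \bfit{(ii)} The model contains the degree-$\ell$ sum-of-squares relaxation of any description of $\X_p$ by $\mathrm{poly}(m,n)$ variables and polynomial constraints. Its size is $(m+n)^{O(\ell)}$. Appendix \ref{app:disc} discusses the model further.

\section{Theoretical Analysis}

We first approximate PSD functions by PSD polynomials. We then derive a lower bound for general relaxations and apply it to (\ref{eq:main}). The proofs are in the \bfit{Appendix}.

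\subsection{Technical Preliminaries}\label{sec:prelim}

Let $H$ be a function from $(\R^d,\gamma)$ to a Hilbert space. We write $\|H\|_{L^q}=(\E\|H(g)\|^q)^{1/q}$. We write $H^{=\ell}$ and $H^{\le\ell}$ for its Hermite components of degree $\ell$ and of degree at most $\ell$. With $g'\sim\gamma$, define
\[
T_\rho H(g)\triangleq\E_{g'}H\big(\rho g+\sqrt{1-\rho^2}\,g'\big),\qquad P_s\triangleq T_{e^{-s}},\qquad \En(H)\triangleq\sum_{\ell}\ell\,\|H^{=\ell}\|_{L^2}^2.
\]
The operator $T_\rho$ multiplies $H^{=\ell}$ by $\rho^\ell$, contracts every $L^q$, and preserves PSD values. Nelson's hypercontractive inequality \cite{Nelson} states that
\begin{equation}\label{eq:hyper}
\|T_\rho H\|_{L^{q_2}}\le\|H\|_{L^{q_1}}\qquad\text{if }1<q_1\le q_2\text{ and }\rho^2\le\frac{q_1-1}{q_2-1}.
\end{equation}
It applies to Hilbert-valued $H$ because $\|T_\rho H\|\le T_\rho\|H\|$ pointwise. In particular, $\|H^{=\ell}\|_{L^q}\le(q-1)^{\ell/2}\|H^{=\ell}\|_{L^2}$ for $q\ge2$.

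\begin{definition}
A measurable function $S:\R^d\to\PSD^N$ is \emph{admissible} if $\tr S\le1$ almost everywhere. Its \emph{mass} is $\E\tr S$. A \emph{PSD polynomial} is a matrix polynomial that is PSD at every point of $\R^d$.
\end{definition}

\begin{lemma}\label{lem:entropy}
(\bfit{Energy of the Square Root}) If $S$ is admissible with mass $\mu>0$, then
\[
\int_0^\infty\En\big(\sqrt{P_sS}\big)\,ds\le\frac{\mu}{2}\log\frac N\mu.
\]
\end{lemma}

\begin{lemma}\label{lem:round}
(\bfit{Decrease of the Mass}) Let $S$ be admissible with mass $\mu>0$. Let $\delta\in(0,1]$ and let $K,L\ge1$ be integers. Define $q\triangleq(1+e^{\delta/4})/2$ and $w\triangleq(8/\delta)2^{K/2}e^{-\delta L/8}$. Then $P_{2\delta}S=Q+S'+E$, where
\bfit{(i)} $Q$ is a PSD polynomial of degree at most $2L$;
\bfit{(ii)} $S'$ is admissible with mass at most $\mu\log(N/\mu)/K$;
\bfit{(iii)} $\|E\|_{L^q}\le2w+w^2$.
\end{lemma}

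\noi\textbf{Remarks.} Truncating $\sqrt{P_sS}$ directly would leave a signed error that decays only polynomially in the degree. In Lemma \ref{lem:round}, the slowly decaying part $S'$ is again PSD, so the lemma can be applied to it. The signed part $E$ is exponentially small.

\begin{theorem}\label{thm:approx}
(\bfit{Approximation by PSD Polynomials}) Let $S:\R^d\to\PSD^N$ be admissible and let $\epsilon\in(0,\frac12]$. There exist $\sigma\in[c/\sqrt{\log(1/\epsilon)},1]$ and a PSD polynomial $Q$ such that
\[
\|T_\sigma S-Q\|_{L^2}\le\epsilon,\qquad \deg Q\le C\log(N/\epsilon)\log(1/\epsilon).
\]
\end{theorem}

\subsection{General Semidefinite Relaxations}\label{sec:transfer}

\begin{definition}
($D$-Quiet Law) A probability law $\nu$ on $\R^d$ with finite moments is $D$-quiet if $|\E_\nu h|\le2\|h\|_{L^2(\gamma)}$ for every real polynomial $h$ of degree at most $D$.
\end{definition}

\begin{theorem}\label{thm:transfer}
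(\bfit{Transfer Theorem}) There is an absolute constant $C_0$ with the following property. Let $\X=-\X$ be a compact subset of the Euclidean unit ball of $\R^d$, and consider an SDP relaxation of $\X$ of size $N$. Let $\nu$ be $D$-quiet with $D\ge C_0\log^2(N+1)$. Suppose that $A>0$ and $B\ge1$ satisfy
\[
\nu\Big\{\omega:\ \max_{Z\in\X}\la\omega,Z\ra\ge A\Big\}\ge\frac34,\qquad \gamma\{g:\ \val(g)>B\}\le d^{-2}.
\]
Then $A\le C_0B\sqrt{\log(N+1)}$.
\end{theorem}

\noi\textbf{Remarks.} Quietness is the usual bound on the low-degree likelihood ratio. The theorem needs no other property of $\nu$, and no moment matrix has to be analyzed.

\subsection{Lower Bounds for the $\ell_p$ Norm Eigenvalue Problem}\label{sec:lower}

In this subsection, $2k<p<2k+2$ and $m=\lceil n^{p/2}\rceil$. We need a law with Gaussian moments up to order $2k+1$ and a large $p$-th absolute moment.

\begin{lemma}\label{lem:law}
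(\bfit{Moment Matching}) There exist $t_0\ge1$ and $c_k\in(0,1]$, depending only on $k$, such that for each $t\ge t_0$ some finitely supported symmetric random variable $\xi$ satisfies
\begin{equation}\label{eq:xi}
|\xi|\le t,\qquad \mathbb P(|\xi|=t)\ge c_kt^{-2k},\qquad \E\xi^{2i}=(2i-1)!!\quad(1\le i\le k).
\end{equation}
\end{lemma}

Given $t\geq1$ and a finitely supported symmetric $\xi$ satisfying (\ref{eq:xi}), we define the \emph{planted law} $\nu_t$ on $\R^{m\times n}$. Draw a uniform unit vector $v\in\R^n$, copies $\xi_j$ of $\xi$, and standard Gaussians $\zeta_j\in\R$ and $g_j\in\R^n$, all independent. The rows of $G$ are
\begin{equation}\label{eq:planted}
a_j=z_jv+(I-vv^T)g_j,\qquad z_j=(\xi_j+\zeta_j)/\sqrt2.
\end{equation}

\begin{lemma}\label{lem:gap}
(\bfit{Gap in the Optimal Value}) \bfit{(i)} Under $\gamma$, we have $\sqrt{2/\pi}\,m^{1/p}\le\E\|G\|_{2\to p}\le Cm^{1/p}$, and $\|G\|_{2\to p}\le Cm^{1/p}$ with probability at least $1-e^{-n/2}$. \bfit{(ii)} Under $\nu_t$, we have $\|G\|_{2\to p}\ge c\,m^{1/p}t^{1-2k/p}$ with probability $1-o(1)$, uniformly over $1\le t\le n^{1/4}$.
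\end{lemma}

\begin{lemma}\label{lem:lowdeg}
(\bfit{Quietness}) There exists $c_k'\in(0,1]$ such that $\nu_t$ is $D$-quiet for every integer $D\ge1$ with $mt^4D^k\le c_k'n^{k+1}$.
\end{lemma}

We now state the main result.

\begin{theorem}\label{thm:main}
(\bfit{Polynomial Gap for All SDP Relaxations}) Let $p>2$ be a real number that is not an even integer. Let $n$ be sufficiently large in terms of $p$, and let $m=\lceil n^{p/2}\rceil$. Every SDP relaxation of $\X_p$ of size $N$ has the following properties.

\noi\bfit{(i)} If it has ratio $\alpha$, then
\[
\alpha\ge\frac{c\,n^{\kappa(p)}}{\log(N+1)}.
\]
\noi\bfit{(ii)} For a standard Gaussian matrix $G$,
\[
\E\val(G)\ge\frac{c\,n^{\kappa(p)}}{\log(N+1)\sqrt{\log n}}\ \E\|G\|_{2\to p}.
\]
\end{theorem}

\noi\textbf{Remarks.} \bfit{(i)} For example, $\kappa(3)=1/24$. Approximating the $2\to3$ norm within $n^{1/48}$ therefore needs size $\exp(\Omega(n^{1/48}))$, and hence sum-of-squares degree $\Omega(n^{1/48}/\log n)$. \bfit{(ii)} Part \bfit{(i)} extends to larger $m$ by appending zero rows.

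\begin{corollary}\label{cor:rp}
(\bfit{Other Induced Norms}) Let $p,m,n$ be as in Theorem \ref{thm:main}. Let $r\in(1,\infty]$ and $n'=\lceil C_rn^{\max(1,r^*/2)}\rceil$, for a suitable constant $C_r$. The bound in Theorem \ref{thm:main}(i) also holds for the $r\to p$ norm of $m\times n'$ matrices, that is, for relaxations of $\{yu^T:\|y\|_{p^*}\le1,\|u\|_r\le1\}$. In particular, it holds for the matrix $p$-norm with $n'=O(n)$.
\end{corollary}

To cover arbitrary algorithms we need a complexity assumption. We use the conjectured hardness of the planted sparse vector problem, with added noise, beyond the threshold of \cite{MW}.

\begin{assumption}\label{ass:psv}
(\bfit{Planted Sparse Vector}) Fix any $\beta\in(1,2)$ and $b\in(0,\frac{2-\beta}{4})$, and let $t=n^b$. Let $\xi$ equal $\pm t$ with probability $1/(2t^2)$ each, and $0$ otherwise. No randomized polynomial-time algorithm distinguishes $\lceil n^\beta\rceil$ rows drawn from (\ref{eq:planted}) from standard Gaussian rows with error probability $o(1)$.
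\end{assumption}

\begin{corollary}\label{cor:psv}
(\bfit{All Polynomial-Time Algorithms}) Suppose that Assumption \ref{ass:psv} holds, and let $2<p<4$ and $\epsilon>0$. No randomized polynomial-time algorithm returns, for every $G$ and with probability at least $2/3$, a point of ratio at most $n^{\kappa(p)-\epsilon}$.
\end{corollary}

\noi\textbf{Remarks.} Only Corollary \ref{cor:psv} uses Assumption \ref{ass:psv}. The noise $\zeta_j$ matters here, because the noiseless problem can be solved by lattice reduction \cite{ZSWB}.

\subsection{Upper Bounds for Exact Line Search}\label{sec:upper}

Now let $p>2$ be arbitrary and discard the zero rows of $G$. Put $\bar a_i\triangleq a_i/\|a_i\|$. Let $u_0,u_1,\dots,u_m$ be unit leading eigenvectors of
\[
M_0\triangleq\sum_j\|a_j\|^{p-2}a_ja_j^T,\qquad M_i\triangleq\sum_j|\la a_j,\bar a_i\ra|^{p-2}a_ja_j^T\quad(1\le i\le m).
\]
Let $\U_G$ consist of all the vectors $e_i$, $\bar a_i$ and $u_i$.

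\begin{proposition}\label{prop:upper}
(\bfit{Quality of Stationary Points}) \bfit{(i)} Every \textit{FCW}-point has ratio at most $\sqrt{(1+\theta/2)n}$. For each even $n$, some instance has an \textit{FCW}-point of ratio at least $\sqrt n/2$.

\noi\bfit{(ii)} The best vector in $\U_G$ has ratio at most $n^{\tau(p)}$, and every $\U_G$-wise point has ratio at most $\sqrt{1+\theta/2}\;n^{\tau(p)}$, where
\[
\tau(p)\triangleq\frac{p-2}{2p\min(p-1,2)}.
\]
\end{proposition}

\noi\textbf{Remarks.} \bfit{(i)} The set $\U_G$ adapts the list of \cite{HT} to real exponents, and for even $p$ the exponent $\tau(p)$ is theirs. \bfit{(ii)} For $2<p\le3$, we have $\tau(p)/\kappa(p)=4/((p-1)(4-p))\le2$. Under Assumption \ref{ass:psv}, this determines the best polynomial-time exponent in that range within a factor of two.

\section{Limitations}

Our lower bounds say nothing when $p$ is an even integer, which includes the case $p=4$ tested in \cite{Yuan} and emphasized in \cite{HT}. We do not prove NP-hardness, and we do not claim that the exponent $\kappa(p)$ is optimal. The unconditional results concern the model of Definition \ref{def:sdp}.

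\begin{thebibliography}{99}\small
\bibitem{BBHKSZ} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS, 2016.
\bibitem{BKS} B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.
\bibitem{BV} A. Bhaskara, A. Vijayaraghavan. Approximating matrix $p$-norms. SODA, 2011.
\bibitem{BGGLT} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Inapproximability of matrix $p\to q$ norms. SIAM J. Comput. 52, 2023.
\bibitem{CD} H. Chen, T. d'Orsi. On the well-spread property and its relation to linear regression. COLT, 2022.
\bibitem{DH} L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. arXiv:1310.1654.
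\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{DKPP} I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS, 2024.
\bibitem{FLM} T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math. 139, 1977.
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. Tiwary, R. de Wolf. Linear vs.\ semidefinite extended formulations. STOC, 2012.
\bibitem{GPT} J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 2013.
\bibitem{GHR} V. Guruswami, J.-T. Hsieh, P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. FOCS, 2024.
\bibitem{GMU} L. Guth, D. Maldague, J. Urschel. Estimating the matrix $p\to q$ norm. SIAM J. Matrix Anal. Appl. 46, 2025.
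\bibitem{HNW} A. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. Comm. Math. Phys. 366, 2019.
\bibitem{HKPRSS} S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. FOCS, 2017.
\bibitem{HT} S. Hopkins, S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
\bibitem{GWX} F. Jeronimo Granha, P. Wu, H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.
\bibitem{KMR} P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC, 2017.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LRS} J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
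\bibitem{MW} C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{Nelson} E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.
\bibitem{Nesterov} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9, 1998.
\bibitem{Yuan} G. Yuan. Coordinate descent methods for fractional minimization. arXiv:2201.12691.
\bibitem{ZSWB} I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
\end{thebibliography}

\clearpage
\appendix
\noi{\LARGE Appendix}
\medskip

\noi Appendices \ref{app:prelim}--\ref{app:upper} prove the results of Sections \ref{sec:prelim}--\ref{sec:upper}, in that order. Appendix \ref{app:disc} comments on the relaxation model.

\section{Proofs for Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:entropy}}

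\begin{proof}
Fix $\eta>0$. Define $A_s\triangleq P_sS+\eta I$, $\varphi(u)\triangleq u\log u$ and $\Phi(s)\triangleq\E\tr\varphi(A_s)$. For $s>0$, the function $A_s$ is smooth with bounded derivatives, and its eigenvalues $\lambda_1,\dots,\lambda_N$ lie in $[\eta,1+\eta]$. It satisfies $\partial_sA_s=(\Delta-g\cdot\nabla)A_s$. Writing matrix entries in an eigenbasis of $A_s(g)$, we have
\begin{align*}
-\Phi'(s)&\overset{(a)}{=}\sum_{i=1}^d\E\tr\big[(\partial_i\log A_s)(\partial_iA_s)\big]
\overset{(b)}{=}\sum_i\E\sum_{a,b}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}(\partial_iA_s)_{ab}^2\\
&\overset{(c)}{\ge}2\sum_i\E\sum_{a,b}\frac{(\partial_iA_s)_{ab}^2}{(\sqrt{\lambda_a}+\sqrt{\lambda_b})^2}
\overset{(d)}{=}2\sum_i\E\big\|\partial_i\sqrt{A_s}\big\|^2=2\En\big(\sqrt{A_s}\big).
\end{align*}
Step $(a)$ is Gaussian integration by parts. Steps $(b)$ and $(d)$ use the divided-difference formula for the derivative of a matrix function; the quotient in $(b)$ means $1/\lambda_a$ when $\lambda_a=\lambda_b$. Step $(c)$ holds because the logarithmic mean is at most $(\lambda_a+\lambda_b)/2$.

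Jensen's inequality gives $\Phi(s)\ge N\varphi(\mu/N+\eta)$, and the eigenvalue bound gives $\Phi(s)\le N\varphi(1+\eta)$. Therefore
\[
2\int_0^\infty\En\big(\sqrt{A_s}\big)\,ds\le N\varphi(1+\eta)-N\varphi(\mu/N+\eta).
\]
As $\eta\downarrow0$, the right side tends to $\mu\log(N/\mu)$, and $\sqrt{A_s}\to\sqrt{P_sS}$ uniformly. Fatou's lemma, applied to the integral and to the series defining $\En$, gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
By Lemma \ref{lem:entropy}, there is $s\in(0,\delta)$ such that $R\triangleq\sqrt{P_sS}$ satisfies
\begin{equation}\label{eq:R}
\En(R)\le\frac{\mu\log(N/\mu)}{2\delta},\qquad\|R\|_{L^2}^2=\mu\le1.
\end{equation}
Let $\rho=e^{-\delta}$ and $\tilde R(g,g')\triangleq R(\rho g+\sqrt{1-\rho^2}\,g')$. The orthonormal Hermite polynomials in one variable satisfy
\[
h_\ell\big(\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_{i+j=\ell}\binom{\ell}{j}^{1/2}\rho^i(1-\rho^2)^{j/2}h_i(g)h_j(g').
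\]
We apply this identity in each coordinate. Distinct multi-indices of $R$ produce orthogonal terms. By Vandermonde's identity, the component $\tilde R_{ij}$ of degree $i$ in $g$ and degree $j$ in $g'$ therefore satisfies
\begin{equation}\label{eq:binom}
\|\tilde R_{ij}\|_{L^2}^2=\binom{i+j}{j}\rho^{2i}(1-\rho^2)^j\,\|R^{=i+j}\|_{L^2}^2.
\end{equation}
We split $\tilde R$ according to its degree in the \emph{noise} variable $g'$:
\[
U\triangleq\sum_{i\ge0,\,j\le K}\tilde R_{ij},\qquad V\triangleq\tilde R-U,\qquad U_0\triangleq\sum_{i\le L,\,j\le K}\tilde R_{ij},\qquad W\triangleq U-U_0.
\]
For almost every $g$, each entry of $U(g,\cdot)$ is orthogonal to each entry of $V(g,\cdot)$. Hence
\begin{equation}\label{eq:split}
P_{s+\delta}S=\E_{g'}[\tilde R\tilde R^T]=\E_{g'}[UU^T]+\E_{g'}[VV^T].
\end{equation}
Both terms on the right are PSD, so both have trace at most $1$. Applying $P_{\delta-s}$ gives $P_{2\delta}S=Q+S'+E$ with
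\[
Q\triangleq P_{\delta-s}\E_{g'}[U_0U_0^T],\quad S'\triangleq P_{\delta-s}\E_{g'}[VV^T],\quad E\triangleq P_{\delta-s}\E_{g'}[UW^T+WU^T-WW^T].
\]

\textbf{(a)} The function $U_0$ is a polynomial of degree at most $L$ in $g$. Thus $Q$ is a PSD polynomial of degree at most $2L$.

\textbf{(b)} By (\ref{eq:split}), $S'$ is admissible. Its mass is
\[
\|V\|_{L^2}^2\overset{(a)}{=}\sum_\ell\|R^{=\ell}\|_{L^2}^2\,\mathbb P\big(\mathrm{Bin}(\ell,1-\rho^2)>K\big)\overset{(b)}{\le}\frac{(1-\rho^2)\En(R)}{K}\overset{(c)}{\le}\frac{\mu\log(N/\mu)}{K}.
\]
Step $(a)$ uses (\ref{eq:binom}), step $(b)$ is Markov's inequality, and step $(c)$ uses $1-\rho^2\le2\delta$ and (\ref{eq:R}).

\textbf{(c)} Regard $U$ and $W$ as functions of $g$ with values in the Hilbert space $L^2(\gamma;\R^{N\times N})$, whose norm we denote by $|\cdot|$. For $j\le K$, the binomial theorem gives
\[
\binom{i+j}{j}\rho^{2i}(1-\rho^2)^j\le2^K\Big(\rho^2+\frac{1-\rho^2}{2}\Big)^{i+j}\le2^Ke^{-\delta i/2},
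\]
because $(1+\rho^2)/2=e^{-\delta}\cosh\delta\le e^{-\delta/2}$. By (\ref{eq:R}) and (\ref{eq:binom}), it follows that $\|U^{=i}\|_{L^2}\le2^{K/2}e^{-\delta i/4}$. Since $2q-1=e^{\delta/4}$, hypercontractivity gives
\[
\|W\|_{L^{2q}}\le\sum_{i>L}e^{\delta i/8}\,2^{K/2}e^{-\delta i/4}\le w.
\]
By (\ref{eq:split}), $|U|\le1$ almost everywhere. The Cauchy--Schwarz inequality then gives
\[
\big\|\E_{g'}[UW^T+WU^T-WW^T]\big\|\le2|W|+|W|^2.
\]
Taking $L^q$ norms yields $\|E\|_{L^q}\le2w+w^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
We choose
\[
J=\lceil\log_2(4/\epsilon^2)\rceil,\quad\delta=1/J,\quad K=\lceil2\log(4N/\epsilon^2)\rceil,\quad L=\big\lceil8J\big(K+\log(48J^2/\epsilon)\big)\big\rceil.
\]
Then $w\le\epsilon/(6J)$ and $2L\le C\log(N/\epsilon)\log(1/\epsilon)$.

Put $S_0=S$. For $r=0,\dots,J-1$, we write $P_{2\delta}S_r=Q_r+S_{r+1}+E_r$ as follows. If the mass of $S_r$ exceeds $\epsilon^2/4$, we apply Lemma \ref{lem:round}; by the choice of $K$, the mass is at least halved. Otherwise we take $Q_r=E_r=0$, and the mass is unchanged. Since $2^{-J}\le\epsilon^2/4$, the function $S_J$ is admissible with mass at most $\epsilon^2/4$.

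Composing these identities gives $P_2S=\bar Q+S_J+\bar E$, where $\bar Q$ is a PSD polynomial of degree at most $2L$ and
\[
\|\bar E\|_{L^q}\le3Jw\le\epsilon/2,\qquad\|S_J\|_{L^2}^2\le\E(\tr S_J)^2\le\E\tr S_J\le\epsilon^2/4.
\]
Let $\rho_0=\sqrt{\delta/8}$. Since $\rho_0^2\le q-1\le1$, inequality (\ref{eq:hyper}) gives $\|T_{\rho_0}\bar E\|_{L^2}\le\epsilon/2$. The theorem follows with $Q=T_{\rho_0}\bar Q$ and $\sigma=e^{-2}/\sqrt{8J}$.
\end{proof}

\section{Proofs for Section \ref{sec:transfer}}\label{app:transfer}

\subsection{Proof of Theorem \ref{thm:transfer}}

\begin{proof}
Let $\Omega\triangleq\{g:\val(g)\le B\}$, which is closed, and let $\omega\sim\nu$. Since $\X$ has a countable dense subset, there is a measurable map $\omega\mapsto Z_\omega\in\X$ with finitely many values such that $\la\omega,Z_\omega\ra\ge A/2$ with probability at least $2/3$. We may assume that each value has positive probability. Let $\X_0$ consist of these values and their negatives.

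\textbf{(a)} We first factorize the slack, as in \cite{FMPTW,GPT}. After restricting to the smallest face of $\PSD^N$ that contains $\mathcal A\cap\PSD^N$, the SDP is strictly feasible. For $g\in\Omega$, SDP duality then gives a matrix $S_g\succeq0$ and a scalar $s_g\ge0$ with $B-\la g,\pi(Y)\ra=\la S_g,Y\ra+s_g$ for all feasible $Y$. Choose a feasible preimage of each $Z\in\X_0$, and absorb $s_g$ into one extra diagonal entry. We obtain PSD matrices $\hat S(g)$ and $\hat Y_Z$ of order $N+1$ such that
\[
\la\hat S(g),\hat Y_Z\ra=1-\la g,Z\ra/B\qquad\forall g\in\Omega,\ Z\in\X_0.
\]

\textbf{(b)} We next normalize the factors. Let $\bar Y\triangleq\frac12\E[\hat Y_{Z_\omega}+\hat Y_{-Z_\omega}]$. Its range contains the range of each $\hat Y_Z$. Using the pseudo-inverse, define
\[
Y_Z\triangleq\bar Y^{-1/2}\hat Y_Z\bar Y^{-1/2},\qquad S(g)\triangleq\bar Y^{1/2}\hat S(g)\bar Y^{1/2}.
\]
The inner products are unchanged. Moreover, $\tr S(g)=\la\hat S(g),\bar Y\ra=1$ and $\E\tr Y_{Z_\omega}\le2(N+1)$.

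For each $g\in\Omega$, the PSD matrices of trace one with these inner products form a nonempty compact convex set, and this set-valued map has a closed graph. Taking the element of least norm makes $S$ measurable. We put $S=0$ outside $\Omega$. Then $S$ is admissible, and
\begin{equation}\label{eq:slack}
\la S(g),Y_Z\ra=1-\la g,Z\ra/B-r_0(g)+\la r_1(g),Z\ra\qquad\forall g\in\R^d,\ Z\in\X_0,
\end{equation}
where $r_0\triangleq\mathbf 1_{\Omega^c}$ and $r_1(g)\triangleq g\,\mathbf 1_{\Omega^c}(g)/B$. We have $\|r_0\|_{L^2}\le1$. Since $B\ge1$ and $\E\|g\|^4\le3d^2$, we also have $\|r_1\|_{L^2}\le(3d^2\gamma(\Omega^c))^{1/4}\le2$. By Markov's inequality, the event
\[
\mathcal G\triangleq\{\omega:\ \la\omega,Z_\omega\ra\ge A/2,\ \tr Y_{Z_\omega}\le12(N+1)\}
\]
has $\nu$-probability at least $\frac23-\frac16=\frac12$.

\textbf{(c)} We now pass from $\gamma$ to $\nu$. Apply Theorem \ref{thm:approx} to $S$ with $\epsilon=1/(N+1)$. It gives $\sigma\ge c/\sqrt{\log(N+1)}$ and a PSD polynomial $Q$ of degree at most $D_0$, where $1\le D_0\le C\log^2(N+1)$. We take $C_0$ large enough that $D\ge2D_0$.

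For a vector- or matrix-valued $H\in L^2(\gamma)$, define the polynomial $\Lo H\triangleq T_{1/2}H^{\le D_0}$. Then
\begin{equation}\label{eq:L}
\big(\E_\nu\|\Lo H(\omega)\|\big)^2\le\E_\nu\|\Lo H(\omega)\|^2\overset{(a)}{\le}2\|\Lo H\|_{L^4}^2\overset{(b)}{\le}2\|H\|_{L^2}^2.
\end{equation}
Step $(a)$ applies quietness to the real polynomial $\|\Lo H\|^2$, which has degree at most $2D_0$. Step $(b)$ uses (\ref{eq:hyper}) and $\frac14\le\frac13$.

\textbf{(d)} For each fixed $Z$, apply $\Lo T_\sigma$ to (\ref{eq:slack}). The result is an identity between polynomials, so it holds at every point. We evaluate it at $\omega$ with $Z=Z_\omega$:
\[
\la\Lo T_\sigma S(\omega),Y_{Z_\omega}\ra=1-\frac{\sigma\la\omega,Z_\omega\ra}{2B}-\Lo T_\sigma r_0(\omega)+\la\Lo T_\sigma r_1(\omega),Z_\omega\ra.
\]
Since $\deg Q\le D_0$, the polynomial $\Lo Q=T_{1/2}Q$ is PSD at $\omega$. The left side is therefore at least $-\|\Lo(T_\sigma S-Q)(\omega)\|\tr Y_{Z_\omega}$. Using $\|Z_\omega\|\le1$, we obtain for all $\omega\in\mathcal G$:
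\[
\frac{\sigma A}{4B}\le1+\|\Lo T_\sigma r_0(\omega)\|+\|\Lo T_\sigma r_1(\omega)\|+12(N+1)\|\Lo(T_\sigma S-Q)(\omega)\|.
\]
Integrating over $\mathcal G$ and using (\ref{eq:L}) gives
\[
\frac{\sigma A}{8B}\le1+\sqrt2\,(1+2+12).
\]
The lower bound on $\sigma$ completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:law}}

\begin{proof}
The Gauss--Hermite rule with $2k+2$ nodes is symmetric, has positive weights, and is exact up to degree $4k+3$. Hence there are $0<b_0<\dots<b_k$ and $w_0,\dots,w_k>0$ with $\sum_lw_lb_l^{2i}=(2i-1)!!$ for $0\le i\le k$, where $(-1)!!=1$. Let $t\geq t_0\triangleq\max(1,b_k)$. Consider the invertible Vandermonde system
\[
\sum_{l=0}^kw_l'\,b_l^{2i}=(2i-1)!!-c_kt^{2i-2k},\qquad0\le i\le k.
\]
Each right side has changed by at most $c_k$. If $c_k$ is small enough in terms of $k$, all $w_l'$ are positive. Let $|\xi|=b_l$ with probability $w_l'$ and $|\xi|=t$ with probability $c_kt^{-2k}$, and give $\xi$ an independent uniform sign. Then (\ref{eq:xi}) holds.
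\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

\begin{proof}
\textbf{(a)} Let $g\in\R^m$ be standard Gaussian. Both balls in (\ref{eq:X}) have Euclidean radius one, so Chevet's inequality \cite[Chapter 3]{LT} gives
\[
\E\|G\|_{2\to p}\le C(\sqrt n+\E\|g\|_p)\le Cm^{1/p},
\]
where we use $\sqrt n\le m^{1/p}$. Conversely,
\[
\E\|G\|_{2\to p}\ge\E\|g\|_p\ge m^{1/p-1}\E\|g\|_1=\sqrt{2/\pi}\,m^{1/p}.
\]
The map $G\mapsto\|G\|_{2\to p}$ is $1$-Lipschitz. By Gaussian concentration, it exceeds its mean by $\sqrt n$ with probability at most $e^{-n/2}$.

\textbf{(b)} The number of indices with $|\xi_j|=t$ and $|\zeta_j|\le1/2$ is binomial with mean at least $c_kmt^{-2k}/3\ge c_kn^{k/2}/3$. By Chebyshev's inequality, it is at least half of its mean with probability $1-o(1)$. Each such index has $|\la a_j,v\ra|=|z_j|\ge t/(2\sqrt2)$. Hence $\|Gv\|_p^p\ge c\,mt^{p-2k}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lowdeg}}

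\begin{proof}
The constants in this proof depend only on $k$. The law of $z_j$ is a finite mixture of Gaussians of variance $\frac12$. It therefore has a bounded density $1+\psi$ with respect to the standard Gaussian, and $\E_\gamma\psi=0$. We have
\[
\frac{d\nu_t}{d\gamma}=\sum_{J\subseteq\{1,\dots,m\}}\Lambda_J,\qquad\Lambda_J(G)\triangleq\E_v\prod_{j\in J}\psi(\la a_j,v\ra).
\]
The functions $\Lambda_J$ are mutually orthogonal. A monomial of degree less than $|J|$ misses some row in $J$, so it is orthogonal to $\Lambda_J$. It thus suffices to show that $\sum_{1\le|J|\le D}\|\Lambda_J\|_{L^2}^2\le1$.

Let $\varrho=\la v,v'\ra$ for two independent uniform unit vectors. Let $\He_i$ denote the monic Hermite polynomials. Since $\E\He_i(z_j)=2^{-i/2}\E\He_i(\xi)$, we have
\[
\|\Lambda_J\|_{L^2}^2=\E\chi(\varrho)^{|J|},\qquad\chi(\varrho)\triangleq\sum_{i\ge1}\frac{(\E\He_i(\xi))^2}{2^i\,i!}\varrho^i.
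\]
By symmetry and (\ref{eq:xi}), only even $i\ge2k+2$ contribute. For such $i$ and an independent standard Gaussian $\zeta$,
\[
|\E\He_i(\xi)|\overset{(a)}{\le}\E(\xi^2+\zeta^2)^{i/2}\overset{(b)}{\le}3^{i/2}\E\xi^i+(\tfrac32)^{i/2}(i-1)!!\overset{(c)}{\le}C3^{i/2}t^{i-2k}+(\tfrac32)^{i/2}\sqrt{i!}.
\]
Step $(a)$ uses $\He_i(x)=\E(x+\sqrt{-1}\,\zeta)^i$. Step $(b)$ uses $\xi^2+\zeta^2\le\max(3\xi^2,\frac32\zeta^2)$. Step $(c)$ uses $\E\xi^i\le t^{i-2k}\E\xi^{2k}$ and $((i-1)!!)^2\le i!$. Consequently,
\[
0\le\chi(\varrho)\le Ct^{-4k}\sum_{i\ge2k+2}\frac{(\frac32t^2|\varrho|)^i}{i!}+2\sum_{i\ge2k+2}\big(\tfrac34|\varrho|\big)^i\le Ct^4\varrho^{2k+2}e^{2t^2|\varrho|}.
\]

The variable $\varrho$ is symmetric and satisfies $\E\varrho^{2s}\le(2s-1)!!/n^s$. Hence $\E\varrho^{2s}\le(2s/n)^s$ and $\E e^{u|\varrho|}\le2e^{u^2/(2n)}$. Since $m\ge n^k$, the hypothesis implies $Dt^4\le n$. For $1\le r\le D$, the Cauchy--Schwarz inequality gives
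\[
\E\chi(\varrho)^r\le(Ct^4)^r\Big(\frac{4(k+1)r}{n}\Big)^{(k+1)r}\sqrt2\,e^{4r^2t^4/n}\le\Big(\frac{Ct^4r^{k+1}}{n^{k+1}}\Big)^r.
\]
Using $\binom mr\le(em/r)^r$, we conclude that
\[
\sum_{1\le|J|\le D}\|\Lambda_J\|_{L^2}^2\le\sum_{r=1}^D\Big(\frac{Cmt^4D^k}{n^{k+1}}\Big)^r\le1
\]
when $c_k'$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $d=mn$. We first prove that
\begin{equation}\label{eq:core}
B\ge m^{1/p}\ \text{ and }\ \gamma\{\val>B\}\le d^{-2}\quad\Longrightarrow\quad B\ge\frac{c\,m^{1/p}n^{\kappa(p)}}{\log(N+1)}.
\end{equation}
Put $D=\lceil C_0\log^2(N+1)\rceil$ and $t=(c_k'n^{k+1}/(mD^k))^{1/4}\le n^{1/4}$. By (\ref{eq:kappa}),
\begin{equation}\label{eq:t}
t^{1-2k/p}\ge c\,n^{\kappa(p)}D^{-k(p-2k)/(4p)}\ge\frac{c\,n^{\kappa(p)}}{\sqrt{\log(N+1)}},
\end{equation}
where the last step uses $k(p-2k)/(4p)\le\frac14$.

If $t<t_0$, then (\ref{eq:t}) shows that $n^{\kappa(p)}\le C\log(N+1)$, and (\ref{eq:core}) follows from $B\ge m^{1/p}$. If $t\ge t_0$, Lemma \ref{lem:law} provides a planted law $\nu_t$, which is $D$-quiet by Lemma \ref{lem:lowdeg}. By Lemma \ref{lem:gap}(ii), Theorem \ref{thm:transfer} applies to $\X_p$ with $A=c\,m^{1/p}t^{1-2k/p}$. Together with (\ref{eq:t}), it gives (\ref{eq:core}).

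\textbf{(a)} Suppose that the relaxation has ratio $\alpha\ge1$. By Lemma \ref{lem:gap}(i), the hypotheses of (\ref{eq:core}) hold with $B=C\alpha m^{1/p}$, since $e^{-n/2}\le d^{-2}$ for large $n$. This proves part \bfit{(i)}.

\textbf{(b)} Let $\bar w\triangleq\E\val(G)$, which we may assume to be finite. Since $\val\ge0$, every $Z\in\K$ satisfies $\bar w\ge\E\max(\la G,Z\ra,0)=\|Z\|/\sqrt{2\pi}$. Hence $\val$ is $\sqrt{2\pi}\,\bar w$-Lipschitz. By Gaussian concentration and Lemma \ref{lem:gap}(i), the hypotheses of (\ref{eq:core}) hold with $B=\bar w(1+\sqrt{8\pi\log d})$. Since $\E\|G\|_{2\to p}\le Cm^{1/p}$ and $\log d\le C\log n$, part \bfit{(ii)} follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rp}}

\begin{proof}
We compose with a Euclidean embedding, as in \cite{BGGLT}. By \cite{FLM}, there is a matrix $M\in\R^{n'\times n}$ with $\|x\|\le\|Mx\|_{r^*}\le2\|x\|$ for all $x$. By duality, the image of the $\ell_r$ unit ball under $M^T$ lies between the Euclidean balls of radii $1$ and $2$.

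Let $\K'$ be a relaxation for the $r\to p$ norm with size $N$ and ratio $\alpha$. Then $\{ZM:Z\in\K'\}$ is a relaxation of $\X_p$ of size $N$. Its value at $G$ is at most $\alpha\|GM^T\|_{r\to p}\le2\alpha\|G\|_{2\to p}$, so Theorem \ref{thm:main}(i) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:psv}}

\begin{proof}
Here $k=1$, and the variable $\xi$ in Assumption \ref{ass:psv} satisfies (\ref{eq:xi}). Take $\beta=p/2$, and choose $b\in(0,\frac{4-p}{8})$ with $b(1-2/p)>\kappa(p)-\epsilon$. Suppose that the algorithm exists. Run it $n$ times and keep the best output $x$.

By Lemma \ref{lem:gap}, with probability $1-o(1)$, the value $\|Gx\|_p/\|x\|$ is at most $Cm^{1/p}$ under $\gamma$ and at least $c\,m^{1/p}n^{b(1-2/p)-\kappa(p)+\epsilon}$ under $\nu_t$. These bounds differ by a factor that tends to infinity. Thresholding therefore distinguishes the two laws, which contradicts Assumption \ref{ass:psv}.
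\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Divide the inequality in Definition \ref{def:wise} by $\eta^2$ and let $\eta\to\infty$. This gives $F(x)\|Gu\|_p^2\le1+\theta/2$ for all $u\in\U$. Hence the ratio of a $\U$-wise point is at most $\sqrt{1+\theta/2}$ times that of the best vector in $\U$.

\textbf{(a)} For a unit vector $v$, we have $\|Gv\|_p\le\|v\|_1\max_i\|Ge_i\|_p\le\sqrt n\max_i\|Ge_i\|_p$. This proves the upper bound.

For the example, let $x=(1,-1,\dots,1,-1)^T/\sqrt n$, and let $G$ have the two rows $x^T$ and $\frac12\mathbf 1^T$. A unit vector $u\perp x$ in $\mathrm{span}\{x,e_i\}$ satisfies $|\la\mathbf 1,u\ra|=(1-1/n)^{-1/2}\le\sqrt2$. Hence $\|Gy\|_p\le\|Gy\|\le\|y\|$ on this plane, with equality at $y=x$. Thus $x$ is an \textit{FCW}-point with $\|Gx\|_p=1$, whereas $\|G\|_{2\to p}\ge\sqrt n/2$.

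\textbf{(b)} Let $f(x)\triangleq\|Gx\|_p^p$ and $B\triangleq\max_{u\in\U_G}f(u)$. The power mean inequality gives $\sum_j\|a_j\|^p\le n^{p/2-1}\sum_if(e_i)\le n^{p/2}B$. By H\"older's inequality,
\begin{align*}
\lambda_{\max}(M_0)&\le\Big(\sum_j\|a_j\|^p\Big)^{1-2/p}f(u_0)^{2/p}\le n^{(p-2)/2}B,\\
\lambda_{\max}(M_i)&\le f(\bar a_i)^{1-2/p}f(u_i)^{2/p}\le B\qquad(1\le i\le m).
\end{align*}
Let $v$ be a unit maximizer of $f$, and put $\lambda=f(v)$ and $z=Gv$. Choose $i$ to maximize $\alpha\triangleq|\la\bar a_i,v\ra|$, and put $y=G\bar a_i$. Since $|z_j|\le\alpha\|a_j\|$ for all $j$,
\begin{equation}\label{eq:up}
\lambda\le\alpha^{p-2}\,v^TM_0v\le\alpha^{p-2}n^{(p-2)/2}B.
\end{equation}
The first-order condition at $v$ is $\sum_j|z_j|^{p-2}z_ja_j=\lambda v$. Its inner product with $\bar a_i$ gives $\lambda\alpha\le\sum_j|z_j|^{p-1}|y_j|$. We also have $\sum_jz_j^2|y_j|^{p-2}=v^TM_iv\le B$.

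If $p\le3$, H\"older's inequality gives
\[
\lambda\alpha\le\Big(\sum_jz_j^2|y_j|^{p-2}\Big)^{\frac{p-1}{2}}\Big(\sum_j|y_j|^p\Big)^{\frac{3-p}{2}}\le B.
\]
Then (\ref{eq:up}) yields $(\lambda/B)^{p-1}\le n^{(p-2)/2}$.

If $p\ge3$, H\"older's inequality gives
\[
\lambda\alpha\le\Big(\sum_jz_j^2|y_j|^{p-2}\Big)^{\frac1{p-2}}\lambda^{\frac{p-3}{p-2}},
\]
so $\alpha^{p-2}\le B/\lambda$. Then (\ref{eq:up}) yields $(\lambda/B)^2\le n^{(p-2)/2}$.

In both cases, $(\lambda/B)^{1/p}\le n^{\tau(p)}$.
\end{proof}

\section{Additional Discussions}\label{app:disc}

\textbf{The bilinear formulation contains the usual certificates.} For even $p$, one usually certifies $\|G\|_{2\to p}\le B$ by a sum-of-squares proof of $\sum_j\la a_j,x\ra^p\le B^p$ on the unit sphere. Parametrize (\ref{eq:X}) by $y_j=u_j^{p-1}$ with $\sum_ju_j^p\le1$ and $\|x\|=1$. The binary form $(p-1)u^p+z^p-pu^{p-1}z$ is nonnegative, so it is a sum of squares. Substituting $u=u_j$ and $z=\la a_j,x\ra/B$ and summing over $j$ turns the usual proof into a proof of $\la G,yx^T\ra\le B$, without raising the degree. Thus Definition \ref{def:sdp} loses none of these certificates, and it remains meaningful when $\|Gx\|_p^p$ is not a polynomial.

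\textbf{Constraints that depend on the data.} Definition \ref{def:sdp} does not cover SDPs whose constraints are computed from $G$. Some restriction of this kind is needed for an unconditional bound, since the preprocessing could otherwise run an arbitrary algorithm. Polynomial-time methods of that kind are addressed, conditionally and for $2<p<4$, by the argument of Corollary \ref{cor:psv}, which uses only the approximate optimal value.

\end{document}
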